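# OMP BEYOND LEAST SQUARES: $k$-STEP RECOVERY IS POSSIBLE IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For some continuous dictionaries with one real parameter, orthogonal matching pursuit (OMP) recovers every $k$-sparse signal in $k$ steps, without separation. We show that this is possible with any number $D$ of parameters once least squares is replaced by an $L^q$ fit that also estimates a background in a fixed subspace. For $1<q\le2$, a complete dictionary with this property exists, for some background subspace, if and only if $q<D/(D-1)$. Our dictionary consists of the translates of one point-source field and serves for all $k$. For $D\ge2$, it tolerates noise and inexact atom selection below a level set by the separation and the smallest weight, with error constants independent of $k$. Finally, no dictionary, complete or not, has the property in a $q$-uniformly smooth Banach space with $q\ge(D+1)/(D-1)$.

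**Index Terms**— Continuous dictionaries, orthogonal matching pursuit, Chebyshev greedy algorithm, exact recovery, $p$-Laplacian.

## 1. INTRODUCTION

Many estimation problems come down to identifying the parameters and the weights in

$$\mathbf y=\sum_{\ell=1}^k c_\ell\,\mathbf a(\theta_\ell^*),\qquad c_\ell\ne0,\quad\theta^*_\ell\in\mathbb R^D,\tag{1}$$

where the atom $\mathbf a(\theta)$ depends continuously on $\theta$. OMP [3] alternates between selecting the atom most correlated with the residual and refitting the weights by least squares. Its success in $k$ steps is governed by Tropp's exact recovery condition [4]. Coherence bounds cannot certify this condition here, because distinct atoms can be arbitrarily close. Guarantees for convex methods with smooth atoms typically require separated parameters [5] or positive weights [6, 7].

Elvira, Gribonval, Soussen and Herzet [1] discovered that neither assumption is needed when $D=1$ and the inner product between atoms is the Laplace kernel. They also showed that their dictionary fails for three atoms in the plane. Their later work [2] treats kernels built from completely monotone functions. For $D\ge2$ and under an admissibility hypothesis, it gives recovery within $k^D$ steps, and in $k$ steps under further conditions on the support. The non-strict form of Tropp's condition also arises in learning theory [8], where the multivariate Laplace and Gaussian kernels are known to violate it [9]. These works leave open whether unconditional $k$-step recovery can occur with several parameters.

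We show that the answer depends on the norm used for the fit. OMP has a standard extension to Banach spaces, the Chebyshev greedy algorithm [10]. Its known recovery guarantees [11] rest on incoherence assumptions that continuous dictionaries do not meet. For $L^q$ fits with a background, $1<q\le 2$, and complete dictionaries, we prove that recovery of all supports is possible exactly when $q<D/(D-1)$. Least squares satisfies this inequality only for $D=1$.

The starting point is an identity from [1]: the correlation function $f$ of the Laplace dictionary satisfies $\nabla^2f=D\lambda^2f$ outside a union of hyperplanes. This confines the maximizers to the hyperplanes, whose crossings may be spurious. One would like such an equation to hold everywhere except at the true parameters, but for $D\ge2$ a point source makes its solution unbounded. An $L^q$ fit leads instead to a $p$-Laplace equation, with $p=q/(q-1)$, whose solutions remain continuous at point sources when $p>D$.

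Our positive results use the logarithmic test functions of Moser and Serrin [12]. Linear maximum principles were used to exclude spurious optima in neural networks in [13]. Our converse begins with a link between maximum principles and truncation which, for quadratic energies, goes back to Beurling and Deny [14]. The threshold $p>D$ is classical for the particular space $W^{1,p}$; see [15] for its place in the theory of $p$-resistance forms. That theory assumes strong contraction properties. Here the threshold must be derived for an arbitrary dictionary from truncation alone, which is the role of Lem. 5.

Section 2 describes the algorithm and the notion of recovery, Section 3 states the results, and Section 4 illustrates them. Complete proofs are in App. A.

## 2. CONTINUOUS DICTIONARIES AND SUPPORT RECOVERY

### 2.1. Dictionaries in normed spaces

Throughout, $1<q\le2$ and $p=q/(q-1)$. We write $s^{\langle m\rangle}=\operatorname{sign}(s)|s|^m$, and $|\cdot|$ denotes the Euclidean norm on $\Theta=\mathbb R^D$. Fractions with denominator $D-1$ equal $+\infty$ when $D=1$.

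Let $\mathcal X$ be a smooth real Banach space. Each $\mathbf r\neq0$ then has a unique norming functional $J(\mathbf r)\in\mathcal X^*$, of norm one, such that $\langle\mathbf r,J(\mathbf r)\rangle=\|\mathbf r\|$. Set $J(0)=0$.

A *dictionary* is a continuous map $\mathbf a:\Theta\to\mathcal X$ whose atoms all have the same nonzero norm. It is *complete* if the atoms span a dense subspace, as is customary in greedy approximation [11]. Alg. 1 is the Chebyshev greedy algorithm. In a Hilbert space it is the usual OMP, and we keep that name.

---

**Algorithm 1:** OMP in $\mathcal X$

**Input:** observation $\mathbf y$, dictionary $\mathbf a$, sparsity $k$. Set $\mathbf r=\mathbf y$.

For $t=1,\dots,k$:

1. Choose $\hat\theta_t\in\arg\max_\theta|f_{\mathbf r}(\theta)|$, where $f_{\mathbf r}(\theta)=\langle\mathbf a(\theta),J(\mathbf r)\rangle$.
2. Choose $\hat c_1,\dots,\hat c_t$ minimizing $\|\mathbf y-\sum_{\ell\le t}\hat c_\ell\mathbf a(\hat\theta_\ell)\|_{\mathcal X}$.
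3. Set $\mathbf r=\mathbf y-\sum_{\ell\le t}\hat c_\ell\mathbf a(\hat\theta_\ell)$.

**Output:** $\hat\theta_1,\dots,\hat\theta_k$ and $\hat c_1,\dots,\hat c_k$.

---

Our main setting is the *$L^q$ model*

$$\mathcal X=L^q(\Omega)/\mathcal N,\tag{2}$$

where $\Omega$ is a $\sigma$-finite measure space and $\mathcal N$ is a closed subspace of *backgrounds*, possibly $\{0\}$. The observation may contain an arbitrary element of $\mathcal N$. Step 2 minimizes the $L^q$ error jointly over the weights and the background. If $\mathbf r\in L^q(\Omega)$ is the resulting error, step 1 maximizes $|\int_\Omega\mathbf a(\theta)\,\mathbf r^{\langle q-1\rangle}|$. The dual of $\mathcal X$ is the annihilator $\mathcal N^\perp\subset L^p(\Omega)$.

### 2.2. Support recovery

We call a dictionary *universal* if the following holds for every $k\geq 1$, every support $\mathcal S^*=\{\theta^*_\ell\}_{\ell=1}^k$ of distinct parameters and every $\mathbf y$ as in (1). At each of the $k$ iterations of any run of Alg. 1,

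$$\emptyset\ne\arg\max_{\theta\in\Theta}|f_{\mathbf r}(\theta)|\subseteq\mathcal S^*.\tag{3}$$

This is the uniform $k$-step recovery of [1], required of all supports.

The atoms of a universal dictionary are linearly independent, since (3) fails when $\mathbf y=0$. Moreover, optimality in step 2 makes $f_{\mathbf r}$ vanish at the parameters already selected. A universal dictionary therefore returns the exact support and weights after $k$ iterations.

## 3. UNIVERSAL RECOVERY FOR CONTINUOUS DICTIONARIES

### 3.1. The critical exponent

**Theorem 1.** *Let $D\ge1$ and $1<q\le2$. Some space of the form (2) contains a complete universal dictionary indexed by $\mathbb R^D$ if and only if*

$$q<\frac D{D-1},\qquad\text{that is,}\qquad p>D.\tag{4}$$

The necessity of (4) requires no translation invariance and no regularity beyond continuity. For $q=2$, completeness is no restriction, since the orthogonal complement of the atoms can be added to $\mathcal N$. In the plane, universality is thus impossible with least squares and possible with every $q\in(1,2)$.

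### 3.2. A universal dictionary

Let $\Omega=\mathbb R^D\times\{0,\dots,D\}$, so that a signal is a field on $\mathbb R^D$ with $D+1$ channels. Define

$$\mathbf a(\theta):x\mapsto\frac{e^{-|x-\theta|}}{\omega_D|x-\theta|^{D-1}}\Big(1,\ \frac{x-\theta}{|x-\theta|}\Big),\tag{5}$$

$$\mathcal N=\Big\{\mathbf b\in L^q(\Omega):\ b_0+\sum_{d=1}^D\partial_db_d=0\text{ as a distribution}\Big\},\tag{6}$$

where $\omega_D$ is the area of the unit sphere and $\omega_1=2$. The atom (5) is the intensity and the flux of a point source in an absorbing medium. The backgrounds are the source-free fields. Other absorption rates are obtained by dilation.

**Theorem 2.** *Under (4), the dictionary (5) is complete and universal in the space defined by (2) and (6). More precisely, let $\mathbf y$ obey (1), and suppose that the parameters selected so far form a proper subset of $\mathcal S^*$. Then every local maximizer of $|f_{\mathbf r}|$ at which $f_{\mathbf r}\ne0$ is an element of $\mathcal S^*$ not yet selected.*

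There is no condition on the separation, the signs or the dynamic range, and the dictionary does not depend on $k$. Step 1 does not even require global optimization. For $D=1$ and $q=2$, the inner product between atoms is $\frac12e^{-|\theta-\theta'|}$, and we recover [1, Th. 1].

### 3.3. Noise and inexact selection

The effect of finite precision in step 1 was raised in [1] as a question for future work. For the dictionary (5), it can be treated together with noise. Put $\alpha=1-D/p$.

**Theorem 3.** *Let $D\ge2$, assume (4), and use (5)–(6). There are constants $\gamma_0,C_0>0$, depending only on $D$ and $q$, with the following property. Let*

$$\mathbf y=\sum_{\ell=1}^kc_\ell\mathbf a(\theta^*_\ell)+\mathbf b+\mathbf e,\qquad\mathbf b\in\mathcal N,\quad\mathbf e\in L^q(\Omega),$$

*where $c_{\min}=\min_\ell|c_\ell|>0$ and the parameters are at mutual distance at least $\Delta\in(0,1]$. Suppose that step 1 returns a point within distance $\delta\geq0$ of a global maximizer, and that*

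$$\eta\triangleq\|\mathbf e\|_q+\|c\|_q\,\delta^\alpha\le\gamma_0\,c_{\min}\Delta^{p+\alpha}.\tag{7}$$

*Then, after $k$ iterations and up to relabeling, $|\hat\theta_\ell-\theta_\ell^*|\le\Delta/4$ for all $\ell$, and*

$$\Big(\sum_{\ell=1}^k|c_\ell|^q\,|\hat\theta_\ell-\theta^*_\ell|^{\alpha q}\Big)^{1/q}+\|\mathbf r\|_{\mathcal X}\le C_0\,\eta.\tag{8}$$

The separation enters only the admissible level (7). The constant in (8) depends on neither $\Delta$ nor $k$.

### 3.4. General norms

A Banach space is *$q$-uniformly smooth* if, for some $K$,
$$\tfrac12(\|v+w\|+\|v-w\|)\le1+K\|w\|^q\quad\text{whenever }\|v\|=1.$$
The spaces (2) and their subspaces are examples. The next result shows that no choice of norm avoids a loss of smoothness as $D$ grows.

**Theorem 4.** *Let $1<q\le2$. If a $q$-uniformly smooth Banach space contains a universal dictionary indexed by $\mathbb R^D$, complete or not, then $q<(D+1)/(D-1)$.*

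For $D\ge2$, the supremum of the attainable exponents over all Banach spaces therefore lies between $1+\frac1{D-1}$ and $1+\frac2{D-1}$.

## 4. ILLUSTRATION

**Three sources in the plane.** The counterexample of [1] places unit weights at $(-\Delta,0)$, $(0,\Delta)$ and $(\Delta,0)$. With the kernel $e^{-\|\theta-\theta'\|_1}$, the correlation equals $1+2e^{-2\Delta}$ at each source and $3e^{-\Delta}$ at the origin. The first iteration fails as soon as $\Delta\le\log2$.

With (5) and any $q\in(1,2)$, the correlation instead solves

$$\sum_{d=1}^D\partial_d\big[(\partial_df)^{\langle p-1\rangle}\big]=f^{\langle p-1\rangle}$$

weakly, away from the three sources. The origin is no longer singular, and Th. 2 gives recovery in three steps for every $\Delta>0$.

**Tightness of (8).** By (9) and (10) below, $\|\mathbf a(\theta)-\mathbf a(\theta')\|_{\mathcal X}\le C|\theta-\theta'|^\alpha$. Moving one source by $h$ is thus indistinguishable from adding a background and a noise of norm at most $C|c_\ell|h^\alpha$. No estimator can improve the order $(\|\mathbf e\|_q/|c_\ell|)^{1/\alpha}$ of the worst-case location error.

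**Discussion.** As in [1, 2], the observation is infinite-dimensional and the atoms are not smooth. In all these idealized models, the issue is whether the greedy rule is exact. Here step 2 is a convex problem with an infinite-dimensional background variable, and we assume that it is solved exactly. The background can also be absorbed into the norm: by (9), $\mathcal X$ is the negative Sobolev space $W^{-1,q}(\mathbb R^D)$ and the atoms are the Dirac masses.

## 5. CONCLUSION

Recovery of every support in $k$ steps is possible with any number of parameters. For complete dictionaries in the $L^q$ model with $1<q\le2$, it can be achieved exactly when $q<D/(D-1)$.

Some questions are not settled here. We do not know whether one can take $\mathcal N=\{0\}$ when $D\ge2$, nor the exact threshold for incomplete dictionaries or general Banach spaces. For $q>2$, the spaces (2) are $2$-uniformly smooth, so Th. 4 excludes $D\ge3$ but leaves $D=2$ open.

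## A. PROOFS

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. In A.1–A.3, we assume (4), and these constants depend only on $D$ and $q$.

### A.1. The equation of the correlation function

Since $p>D$, the space $W^{1,p}=W^{1,p}(\mathbb R^D)$ embeds in the continuous functions vanishing at infinity. Let

$$\Lambda\phi=(\phi,-\partial_1\phi,\dots,-\partial_D\phi).$$

The map $\Lambda:W^{1,p}\to L^p(\Omega)$ has closed range, and the annihilator of this range is (6). Hence $\mathcal N^\perp=\Lambda W^{1,p}$.

The atoms (5) lie in $L^q$ because $(D-1)q<D$. For smooth compactly supported $\phi$, polar coordinates give

$$\langle\mathbf a(\theta),\Lambda\phi\rangle=-\frac1{\omega_D}\int_{|v|=1}\int_0^\infty\frac{d}{ds}\big[e^{-s}\phi(\theta+sv)\big]\,ds\,dv=\phi(\theta).\tag{9}$$

By density, (9) holds on $W^{1,p}$. It shows that the atoms are linearly independent in $\mathcal X$. It also shows that they are complete, since a functional annihilating all of them is zero. Continuity and equality of the norms follow from the properties of translations.

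We use Morrey's inequality in the form

$$|g(x)-g(x')|\le C|x-x'|^\alpha\|\nabla g\|_{L^p(A)},\qquad x,x'\in A.\tag{10}$$

Here $A$ is a ball or, if $D\ge2$, an annulus $\{\rho/2<|x-z|<2\rho\}$.

Let $\mathbf y=\sum_\ell c_\ell\mathbf a(\theta_\ell^*)+\mathbf b+\mathbf e$, and let $\mathbf r\in L^q(\Omega)$ be the error after fitting the background and $t\ge0$ atoms. By optimality, $\mathbf r^{\langle q-1\rangle}$ annihilates $\mathcal N$ and these atoms. Thus $\mathbf r^{\langle q-1\rangle}=\Lambda f$ for some $f\in W^{1,p}$. By (9), $f$ is a positive multiple of $f_{\mathbf r}$ and vanishes at $\hat\theta_1,\dots,\hat\theta_t$. Set

$$\mathcal E(f,\phi)=\int f^{\langle p-1\rangle}\phi+\sum_{d=1}^D\int(\partial_df)^{\langle p-1\rangle}\partial_d\phi .$$

Since $(p-1)(q-1)=1$, we have $\mathcal E(f,\phi)=\langle\mathbf r,\Lambda\phi\rangle$. Therefore, for all $\phi\in W^{1,p}$,

$$\mathcal E(f,\phi)=\sum_{\ell\le k}c_\ell\phi(\theta^*_\ell)-\sum_{\ell\le t}\hat c_\ell\phi(\hat\theta_\ell)+\langle\mathbf e,\Lambda\phi\rangle.\tag{11}$$

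The following lemma is a maximum principle with an error term.

**Lemma 1.** *Let $0<\rho\le1$. Let $(A,A')$ be either the balls $(B(z,2\rho),B(z,3\rho))$ or, if $D\ge2$, the annuli*
$$A=\{\rho/2<|x-z|<2\rho\},\qquad A'=\{\rho/4<|x-z|<3\rho\}.$$
*Let $f\in W^{1,p}$ satisfy $|f|\le M$ on $A'$ and $f(x_0)=M$ for some $x_0\in A$. Suppose that $|\mathcal E(f,\phi)|\le\sigma\|\Lambda\phi\|_p$ for all $\phi\in W^{1,p}$ compactly supported in $A'$. Then*

$$\sup_A(M-f)\le C\sigma^{q-1}\rho^\alpha,\qquad\|\nabla f\|_{L^p(A)}\le C\sigma^{q-1},\qquad M^{p-1}\rho^{D+\alpha}\le C\sigma.\tag{12}$$

*Proof.* We may assume $\sigma>0$, since the case $\sigma=0$ follows by a limit. Put $\varepsilon=\sigma^{q-1}\rho^\alpha$ and $V=M-f+\varepsilon$, so that $V\ge\varepsilon$ on $A'$.

Take a cutoff $0\le\chi\le1$, equal to one on $A$ and compactly supported in $A'$, with $|\nabla\chi|\le C/\rho$. Then $\|\Lambda\chi\|_p\le C\rho^{-\alpha}$. Define

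$$\phi=\chi^pV^{1-p},\qquad I^p=\sum_d\int\chi^p|\partial_df/V|^p,\qquad P=\int f_+^{p-1}\phi .$$

We have
$$\partial_d\phi=(p-1)\chi^pV^{-p}\partial_df+p\chi^{p-1}V^{1-p}\partial_d\chi.$$
Where $f<0$, we have $V\ge|f|$ and hence $f^{\langle p-1\rangle}\phi\ge-\chi^p$. Hölder's inequality then gives

$$\mathcal E(f,\phi)\ge(p-1)I^p+P-CI^{p-1}\rho^{-\alpha}-C\rho^{-\alpha p}.$$

On the other hand,
$$\sigma\|\Lambda\phi\|_p\le C\sigma\varepsilon^{1-p}(I+\rho^{-\alpha})=C\rho^{-\alpha(p-1)}(I+\rho^{-\alpha}).$$
By Young's inequality, $I\le C\rho^{-\alpha}$ and $P\le C\rho^{-\alpha p}$.

By (10), the oscillation of $\log V$ on $A$ is at most $C$. As $V(x_0)=\varepsilon$, we get $V\le C\varepsilon$ on $A$, which is the first bound. The second follows from $\|\nabla f\|_{L^p(A)}\le C\varepsilon I$. Finally, $M\le f_++C\varepsilon$ on $A$, so

$$M^{p-1}\rho^D\le C\varepsilon^{p-1}(P+\rho^D)\le C\varepsilon^{p-1}\rho^{-\alpha p}=C\sigma\rho^{-\alpha}.\qquad\square$$

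### A.2. Proof of Th. 2

Completeness was shown in A.1. Suppose that the selected parameters form a proper subset of $\mathcal S^*$. By linear independence, $\mathbf r\ne0$ and so $f\ne0$. As $f$ is continuous and vanishes at infinity, $|f|$ attains a positive maximum.

Let $x_0$ be any local maximizer of $|f|$ with $M=|f(x_0)|>0$. After a global change of sign, $f(x_0)=M$. Suppose that $x_0\notin\mathcal S^*$. By (11), $\mathcal E(f,\phi)=0$ for all $\phi$ supported in a small ball around $x_0$. The last bound in (12), with $\sigma=0$, gives $M=0$, a contradiction.

Hence $x_0\in\mathcal S^*$. It has not been selected before, because $f(x_0)\ne0$. Induction on the iterations proves (3). $\square$

### A.3. Proof of Th. 3

We first describe a maximum lying near one source.

**Lemma 2.** *Let $D\ge2$ and $f\in W^{1,p}$, with $f(x_0)=M=\max|f|$. Let $\rho=|x_0-z|\in(0,1]$. Suppose that*
$$|\mathcal E(f,\phi)-\beta\phi(z)|\le\sigma\|\Lambda\phi\|_p$$
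*for all $\phi\in W^{1,p}$ compactly supported in $B(z,3\rho)$. Then, for a constant $C_1=C_1(D,q)$,*

$$|\beta|\rho^\alpha\le C_1\sigma,\qquad M-f(z)\le C_1\sigma^{q-1}\rho^\alpha.$$

*Proof.* Lem. 1 applies to the annuli around $z$. Test with a cutoff $\chi$ equal to one on $B(z,\rho)$, supported in $B(z,2\rho)$, with $|\nabla\chi|\le C/\rho$. By (12),

$$|\beta|\le C\|\nabla f\|_{L^p(A)}^{p-1}\rho^{-\alpha}+CM^{p-1}\rho^D+C\sigma\rho^{-\alpha}\le C\sigma\rho^{-\alpha}.$$

By (10), it follows that $|\beta\phi(z)|\le C\sigma\|\Lambda\phi\|_p$ for $\phi$ compactly supported in $B(z,3\rho)$. So Lem. 1 also applies to the balls around $z$, with $C\sigma$ in place of $\sigma$. Its first bound gives the second claim. $\square$

Let $B_\ell=B(\theta^*_\ell,\Delta/2)$, and let $\sigma_\ell$ be the $L^q$ norm of $\mathbf e$ over $B_\ell$, all channels included. These open balls are disjoint, so $\sum_\ell\sigma_\ell^q\le\|\mathbf e\|_q^q$. By (7), $\delta\le\Delta/8$ if $\gamma_0$ is small enough.

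We prove by induction that, after $t$ iterations and up to relabeling,

$$|\hat\theta_\ell-\theta^*_\ell|\le\Delta/4,\qquad|c_\ell|\,|\hat\theta_\ell-\theta^*_\ell|^\alpha\le C_1\sigma_\ell+|c_\ell|\delta^\alpha\qquad(\ell\le t).\tag{13}$$

By (10) on each $B_\ell$ and Hölder's inequality, (13) implies

$$\Big|\sum_{\ell\le t}c_\ell\big(\phi(\theta^*_\ell)-\phi(\hat\theta_\ell)\big)+\langle\mathbf e,\Lambda\phi\rangle\Big|\le C\eta\|\Lambda\phi\|_p.\tag{14}$$

For $t=k$, this says that $\|\mathbf y-\sum_\ell c_\ell\mathbf a(\hat\theta_\ell)\|_{\mathcal X}\le C\eta$. Together with (13) and the optimality of step 2, it gives (8).

Now assume (13) for some $t<k$. Put $z_\ell=\hat\theta_\ell$ for $\ell\le t$ and $z_\ell=\theta^*_\ell$ for $\ell>t$. These points are $\Delta/2$-separated. By (11) and (14),

$$\Big|\mathcal E(f,\phi)-\sum_{\ell\le k}\beta_\ell\phi(z_\ell)\Big|\le C\eta\|\Lambda\phi\|_p,\tag{15}$$

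where $\beta_\ell=c_\ell-\hat c_\ell$ for $\ell\le t$ and $\beta_\ell=c_\ell$ for $\ell>t$. Let $M=\max|f|$.

a) *The maximum is large.* Take a cutoff $0\le\chi\le1$ supported in $B(z_k,\Delta/4)$, with $\chi(z_k)=1$ and $|\nabla\chi|\le C/\Delta$. Put $I^p=\sum_d\int\chi^p|\partial_df|^p$ and $K=M\Delta^{-\alpha}$.

The function $\chi^p(f-f(z_k))$ vanishes at every $z_\ell$. Testing (15) with it gives

$$I^p\le CI^{p-1}K+CK^p+C\eta(I+K),$$

so $I\le C(K+\eta^{q-1})$. Testing with $\chi^p$ then gives
$$|c_k|\le C(I^{p-1}+K^{p-1}+\eta)\Delta^{-\alpha}\le C(K^{p-1}+\eta)\Delta^{-\alpha}.$$
By (7), for $\gamma_0$ small enough,

$$M^{p-1}\ge\gamma\,c_{\min}\Delta^{\alpha p}.\tag{16}$$

b) *Every maximizer is close to some $z_\ell$.* Let $x_0$ maximize $|f|$, with $f(x_0)=M$ after a change of sign. Let $z_\ell$ be a nearest point to $x_0$, and put $\rho=|x_0-z_\ell|$.

If $\rho\ge\Delta/8$, Lem. 1 with $A'=B(x_0,\Delta/8)$ yields $M^{p-1}\Delta^{D+\alpha}\le C\eta$. Since $\alpha p+D=p$, (16) then gives $c_{\min}\Delta^{p+\alpha}\le C\eta$. This contradicts (7) for small $\gamma_0$. Hence $\rho<\Delta/8$, and $B(z_\ell,3\rho)$ contains no other $z_j$.

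c) *This point has not been selected.* Suppose that $\ell\le t$. Then $f(z_\ell)=0$, so $\rho>0$. Lem. 2 and (15) give $M\le C\eta^{q-1}\Delta^\alpha$. With (16), we obtain $c_{\min}\Delta^\alpha\le C\eta$, which again contradicts (7).

d) *The location is accurate.* We now know that $\ell>t$, so $B(z_\ell,3\rho)\subset B_\ell$. The ball $B_\ell$ contains no selected parameter and no other true parameter. If $\rho>0$, (11) allows us to apply Lem. 2 with $\beta=c_\ell$ and $\sigma=\sigma_\ell$. Thus $|c_\ell|\rho^\alpha\le C_1\sigma_\ell$, which also holds if $\rho=0$.

The new point satisfies $|\hat\theta_{t+1}-\theta^*_\ell|\le\rho+\delta\le\Delta/4$. Since $(\rho+\delta)^\alpha\le\rho^\alpha+\delta^\alpha$, (13) holds for $t+1$. None of the constants depends on $t$ or $k$. $\square$

### A.4. Proofs of Th. 1 and Th. 4

The sufficiency of (4) is Th. 2. We prove its necessity and Th. 4 together.

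Let $\mathbf a$ be universal in $\mathcal X$. For Th. 4, replace $\mathcal X$ by the closed span of the atoms. This changes neither the algorithm nor the smoothness assumption. The dictionary is now complete in both cases.

We identify each $h\in\mathcal X^*$ with the continuous function $\theta\mapsto\langle\mathbf a(\theta),h\rangle$. Let $\mathcal F$ be the resulting function space, with the norm of $\mathcal X^*$. By linear independence, $\mathcal F$ interpolates arbitrary values on finite sets. Constants may now depend on $\mathcal X$ and $\mathbf a$, but not on the integer $n$ introduced below.

The dual of a $q$-uniformly smooth space is $p$-uniformly convex [16]. That is, for some $\gamma>0$,

$$\tfrac12(\|g+h\|^p+\|g-h\|^p)\ge\|g\|^p+\gamma\|h\|^p\qquad(g,h\in\mathcal F).$$

For subspaces of $L^p$, this is Clarkson's inequality. Apply it to $g+h/2$ and $h/2$, with $g$ fixed and $h$ random or deterministic. We obtain

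$$\mathbb E\|g+h/2\|^p\ge\|g\|^p\quad\Longrightarrow\quad\mathbb E\|g+h\|^p\ge\|g\|^p+\gamma\,\mathbb E\|h\|^p.\tag{17}$$

Let $T_M(s)=\max(-M,\min(s,M))$ denote truncation at level $M\ge0$.

**Lemma 3.** *If $u\in\mathcal F$, then $T_Mu\in\mathcal F$ and $\|T_Mu\|\le\|u\|$.*

*Proof.* Assume $M>0$ and fix a finite set $P\subset\Theta$. Give $\mathbb R^P$ the norm
$$\|v\|_P=\min\{\|h\|:h\in\mathcal F,\ h|_P=v\}.$$
By the Hahn–Banach theorem, its dual norm is $c\mapsto\|\sum_{\theta\in P}c_\theta\mathbf a(\theta)\|$.

The set $\mathcal K=\{v\in\mathbb R^P:T_Mv=T_Mu\text{ on }P\}$ is a product of points and closed half-lines, and it contains $u|_P$. Let $v$ minimize $\|\cdot\|_P$ on $\mathcal K$, put $m=\|v\|_P\le\|u\|$, and let $h\in\mathcal F$ extend $v$ with norm $m$.

We claim that $|v|\le M$. This is clear if $m=0$. Otherwise, separate $\mathcal K$ from the open ball of radius $m$. We obtain $\mathbf y=\sum_{\theta\in P} c_\theta\mathbf a(\theta)$ of norm one such that $\langle c,v'\rangle\ge m$ for all $v'\in\mathcal K$. In particular, $\langle\mathbf y,h\rangle=\langle c,v\rangle=m$, so $h=mJ(\mathbf y)$.

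If $|v(\theta)|>M$, this coordinate can be moved in both directions within $\mathcal K$, which forces $c_\theta=0$. By (3) at the first iteration, $|h|$ attains its maximum on the support of $c$. There $|h|\le M$, which proves the claim. Consequently $v=T_Mu$ on $P$.

The sets $\{h:\|h\|\le\|u\|,\ h=T_Mu\text{ on }P\}$ are therefore nonempty. They are weak-$*$ compact and have the finite intersection property. Any element of their intersection equals $T_Mu$. $\square$

**Lemma 4.** *Let $Q=[0,1]^D$. There are $u_1,\dots,u_D\in\mathcal F$ such that the image of $Q$ under $(u_1,\dots,u_D)$ contains $Q$.*

*Proof.* We first show that $\mathcal F|_Q$ is dense in $C(Q)$. Let $\nu$ be a finite signed measure on $Q$ annihilating $\mathcal F$. On a compact interval, the sine function is a uniform limit of linear combinations of the maps $T_M$. Lem. 3 thus gives $\int\sin u\,d\nu=0$ for all $u\in\mathcal F$.

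The functions $(\theta,s)\mapsto e^{isu(\theta)}$ on $Q\times\{-1,1\}$ span a self-adjoint unital algebra. It separates points, by the interpolation property. The measure $\nu\otimes(\delta_1-\delta_{-1})$ annihilates this algebra, so $\nu=0$ by the Stone–Weierstrass theorem.

Choose $u_d\in\mathcal F$ at uniform distance less than one from $3\theta[d]-1$ on $Q$. For any $w\in Q$, the function $u_d-w[d]$ is negative on the face $\theta[d]=0$ and positive on the face $\theta[d]=1$. By the Poincaré–Miranda theorem [17], $D$ continuous functions with these signs have a common zero in $Q$. $\square$

Fix $u\in\mathcal F$ and $n\ge1$. Define layers and tents by

$$L_j=T_{j/(2n)}u-T_{(j-1)/(2n)}u\quad(1\le j\le2n),$$
$$\tau_i=2n(L_{2i-1}-L_{2i})\quad(1\le i\le n).$$

They belong to $\mathcal F$. At a point where $u=(2j-1)/(2n)$, the tent $\tau_i$ equals one if $i=j$ and zero otherwise.

Let $\zeta_1,\dots,\zeta_n$ be independent variables equal to $2$ with probability $1/3$ and to $-1$ with probability $2/3$. They have mean zero. Put $W[u]=\sum_i\zeta_i\tau_i$.

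**Lemma 5.** *We have $\mathbb E\|W[u]\|^p\le Cn^\kappa\|u\|^p$ with $\kappa=2p-1$. If $\mathcal X$ has the form (2), the bound holds with $\kappa=p$.*

*Proof.* For positive numbers $b_j$, let $U_j=\sum_{i\le j}b_iL_i$ and $M_j=\sum_{i\le j}b_i/(2n)$. Everywhere, $|U_{j-1}|\le M_{j-1}$. Where $L_j\ne0$, we have $U_{j-1}=M_{j-1}\operatorname{sign}L_j$. Hence
$$T_{M_{j-1}}(U_{j-1}+sL_j)=U_{j-1}\qquad(s\ge0),$$
and Lem. 3 gives

$$\|U_{j-1}+sL_j\|\ge\|U_{j-1}\|\qquad(s\ge0).\tag{18}$$

*General case.* Take $b_j=1$. By (17) and (18), $\gamma\sum_j\|L_j\|^p\le\|T_1u\|^p\le\|u\|^p$. Therefore
$$\|W[u]\|\le4n\sum_j\|L_j\|\le Cn^{2-1/p}\|u\|.$$

*The $L^q$ model.* Now $\mathcal X^*\subset L^p(\Omega)$. Let $\xi_j\in L^p(\Omega)$ represent $L_j$, and put
$$Y_j=\sum_{i\le j}b_i\xi_i,\qquad S_j=\Big(\sum_{i\le j}\xi_i^2\Big)^{1/2}.$$
The main step is to bound $\|S_{2n}\|_p$ independently of $n$.

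Since $p\ge2$, all real $x,y$ satisfy

$$|x+y|^p\ge|x|^p+p\,x^{\langle p-1\rangle}y+\gamma|x+y|^{p-2}y^2,\tag{19}$$

with the convention $0^0=1$. Indeed, the Taylor remainder is $p(p-1)y^2\int_0^1(1-s)|x+sy|^{p-2}ds$. The integral is continuous in $(x,y)$, homogeneous of degree $p-2$ and positive away from the origin.

Differentiating (18) at $s=0$ gives $\int Y_{j-1}^{\langle p-1\rangle}\xi_j\ge0$. Integrating (19) and summing over $j$, we obtain

$$\|Y_{2n}\|_p^p\ge\gamma\sum_jb_j^2\int|Y_j|^{p-2}\xi_j^2.\tag{20}$$

Choose $b_j=1+s\epsilon_j$, with independent uniform signs $\epsilon_j$ and a number $s\in(0,1/2]$. Write $Y_j=A_j+sZ_j$, where $A_j=\sum_{i\le j}\xi_i$ and $Z_j=\sum_{i\le j}\epsilon_i\xi_i$. The variable $Z_j$ is symmetric, and $\max_\pm|A_j\pm sZ_j|\ge s|Z_j|$. Khintchine's inequality thus gives, pointwise on $\Omega$,

$$\mathbb E|Y_j|^{p-2}\ge\tfrac12s^{p-2}\,\mathbb E|Z_j|^{p-2}\ge\gamma s^{p-2}S_j^{p-2}.$$

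Moreover, $S_j^p-S_{j-1}^p\le\frac p2S_j^{p-2}\xi_j^2$. Taking expectations in (20) yields the first inequality in

$$\gamma s^{p-2}\|S_{2n}\|_p^p\le\mathbb E\|Y_{2n}\|_p^p\le C\big(\|u\|^p+s^p\|S_{2n}\|_p^p\big).$$

The second follows from Khintchine's inequality and the fact that $A_{2n}$ represents $T_1u$. These constants depend only on $p$. Choosing $s$ with $Cs^2\le\gamma/2$ gives $\|S_{2n}\|_p\le C\|u\|$.

Finally, Khintchine's upper bound also holds for independent, centered, bounded variables. Hence

$$\mathbb E\|W[u]\|^p\le Cn^p\int\Big(\sum_i(\xi_{2i-1}-\xi_{2i})^2\Big)^{p/2}\le Cn^p\|S_{2n}\|_p^p\le Cn^p\|u\|^p.\qquad\square$$

*End of the proofs.* We show that $D<\kappa$. For $\kappa=p$, this is (4). For $\kappa=2p-1$, it is the conclusion of Th. 4.

a) *A Bessel-type inequality.* Let $G$ be an $\mathcal F$-valued function of $\zeta_1,\dots,\zeta_n$, and let $G_i=\mathbb E[G\mid\zeta_1,\dots,\zeta_i]$. By Jensen's inequality and (17), applied conditionally,
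$$\gamma\sum_i\mathbb E\|G_i-G_{i-1}\|^p\le\mathbb E\|G\|^p.$$
Also, $\mathbb E[\zeta_iG]=\mathbb E[\zeta_i(G_i-G_{i-1})]$ and $|\zeta_i|\le2$. Therefore

$$\sum_i\|\mathbb E[\zeta_iG]\|^p\le C\,\mathbb E\|G\|^p.\tag{21}$$

b) *Construction of $n^D$ functions.* Take $u_1,\dots,u_D$ from Lem. 4, and form $W[u_1],\dots,W[u_D]$ with independent families $(\zeta_{d,i})_{i\le n}$. For $\mathbf i\in\{1,\dots,n\}^D$, set

$$W=\sum_{d=1}^DW[u_d],\qquad G=W-T_{2D-1}W,\qquad g_{\mathbf i}=\mathbb E[\zeta_{1,i_1}\cdots\zeta_{D,i_D}\,G].$$

By Lem. 3, $G\in\mathcal F$ and $\|G\|\le2\|W\|$. Apply (21) successively to the $D$ families, and then Lem. 5. This gives

$$\sum_{\mathbf i}\|g_{\mathbf i}\|^p\le C\,\mathbb E\|G\|^p\le Cn^\kappa.\tag{22}$$

c) *Their values.* By Lem. 4, for each $\mathbf j\in\{1,\dots,n\}^D$ there is $\theta_{\mathbf j}\in Q$ with $u_d(\theta_{\mathbf j})=(2j_d-1)/(2n)$ for all $d$. Then $W(\theta_{\mathbf j})=\sum_d\zeta_{d,j_d}$. This sum equals $2D$ if all its terms equal $2$, and lies in $[-D,2D-3]$ otherwise. So $G(\theta_{\mathbf j})$ is the indicator of the first event. By independence and centering,

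$$g_{\mathbf i}(\theta_{\mathbf j})=\begin{cases}(2/3)^D&\text{if }\mathbf i=\mathbf j,\\0&\text{otherwise.}\end{cases}\tag{23}$$

d) *Compactness.* Suppose that $\kappa\le D$. By (22), at least $n^D/2$ indices satisfy $\|g_{\mathbf i}\|\le C'$, with $C'$ independent of $n$. For two distinct such indices, (23) gives

$$\|\mathbf a(\theta_{\mathbf i})-\mathbf a(\theta_{\mathbf j})\|_{\mathcal X}\ge\frac{|g_{\mathbf i}(\theta_{\mathbf i})-g_{\mathbf i}(\theta_{\mathbf j})|}{\|g_{\mathbf i}\|}\ge\frac{(2/3)^D}{C'}.$$

The compact set $\mathbf a(Q)$ would then contain arbitrarily large subsets with a fixed positive separation, which is impossible. Hence $D<\kappa$. $\square$
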